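\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{A short proof of the global convergence of the semi-smooth Newton method for projection equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bello Cruz, Ferreira, N\'emeth and Prudente proved a global Q-linear convergence theorem for the semi-smooth Newton method applied to a projection equation over the second order cone. We give a short, elementary proof of that theorem, with the same hypotheses and constants, which is valid for every closed convex cone. It needs no formula for the projection, no symmetry or spectral information about its Jacobians, and no mean value theorem. The argument also covers the positive definite case and the linear second order cone complementarity problem.
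\end{abstract}

\section{Introduction}

Let $\K\subseteq\R^n$ be a nonempty closed convex cone and let $P$ be the Euclidean projection onto it. Given $b\in\R^n$ and a nonsingular matrix $T\in\R^{n\times n}$, our subject is the equation
\begin{equation}\label{eq:main}
P(x)+Tx=b.
\end{equation}
For the nonnegative orthant, its solution by the semi-smooth Newton method was analyzed in \cite{BC,BBFN}. Bello Cruz, Ferreira, N\'emeth and Prudente \cite{BFNP} treated the {\it second order cone}
\begin{equation}\label{eq:soc}
\K=\{(x_1,x_2)\in\R\times\R^{n-1}:\|x_2\|\le x_1\}.
\end{equation}
Their main result, \cite[Theorem 2]{BFNP}, states that \eqref{eq:main} is uniquely solvable and the method is well-defined when $\|T^{-1}\|<1$, and that the method converges Q-linearly from every starting point when $\|T^{-1}\|<1/2$.

The proof in \cite{BFNP} starts from an explicit formula for $P$ and from the description in \cite{KFF} of its limiting Jacobians and their eigenvalues. It continues with a verification in four cases, Clarke's mean value theorem, Weyl's eigenvalue inequalities and Banach's perturbation lemma. The simplest earlier proof known to us is that of Armijo, Bello-Cruz and Haeser \cite{ABH}, who extended the result to all closed convex cones and all Clarke Jacobians; its estimates are quoted again in \cite{ABH2}. That proof avoids the explicit formulas by invoking the theorem that the derivative of a projection is symmetric and positive semidefinite. It still relies on the results of Clarke, Weyl and Banach.

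Our aim is to prove the theorem, in the generality of \cite{ABH}, without any of these tools. The idea is to subtract half of the identity. The mapping $P-\frac12I$ is $\frac12$-Lipschitz, and hence so is $V-\frac12I$ for every generalized Jacobian $V$ of $P$. Their difference $P-V$ is therefore $1$-Lipschitz, and this bounds the error of a Newton step. The complete proof consists of Lemma~\ref{l:key} and the two paragraphs proving Theorem~\ref{th:main}.

The ingredients are known, and the contribution is the way they are combined. The Lipschitz property of $P-\frac12I$ is the classical nonexpansiveness of the reflection $2P-I$, see \cite[Chapter 4]{BaCo}. The derivation of $Vx=P(x)$ from homogeneity appears in \cite{ABH}, and the error identity \eqref{eq:err} appears in \cite{BBFN,BFNP,ABH}. For the orthant, $2P(x)-x=|x|$, and our estimate reduces to the triangle inequality argument used for absolute value equations by Mangasarian \cite{Man} and by Bello Cruz, Ferreira and Prudente \cite[inequality (11)]{BFP}. Mangasarian's method was extended to absolute value equations over second order cones by Hu, Huang and Zhang \cite{HHZ}; we have not compared our argument with the proofs in that paper.

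Section~\ref{sec:not} fixes the notation and Section~\ref{sec:proj} contains the lemma. Section~\ref{sec:newton} proves the main theorem and its positive definite counterpart. Section~\ref{sec:lcp}, which those proofs do not use, turns to complementarity problems, and Section~\ref{sec:final} concludes.

\subsection{Notations and preliminaries}\label{sec:not}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the associated vector and operator norms, and $I$ for the identity. Matrices are identified with linear mappings. A mapping $G:\R^n\to\R^n$ is {\it $L$-Lipschitz} if $\|G(y)-G(z)\|\le L\|y-z\|$ for all $y,z$. The first order optimality condition for the nearest point $P(y)$ reads
\begin{equation}\label{eq:vi}
\langle y-P(y),\,w-P(y)\rangle\le0,\qquad w\in\K.
\end{equation}

The {\it B-subdifferential} $\partial_BP(x)$ consists of all limits of Jacobians $P'(z^j)$ along sequences $z^j\to x$ of points where $P$ is differentiable. Its convex hull is the {\it Clarke generalized Jacobian} $\partial P(x)$. As for any Lipschitz mapping, these sets are nonempty \cite[Section 2.6]{Clarke}; this serves only to ensure that the method has a matrix to choose. The one other result we quote is the following, see \cite[8.2.2]{Ortega}.

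\begin{theorem}[Contraction mapping principle]\label{th:cmp}
An $L$-Lipschitz mapping of $\R^n$ into itself with $L<1$ has exactly one fixed point.
\end{theorem}

\subsection{Properties of the projection mapping}\label{sec:proj}

\begin{lemma}\label{l:key}
Let $x\in\R^n$ and $V\in\partial P(x)$. Then $P-\frac12I$ and $V-\frac12I$ are $\frac12$-Lipschitz, and $Vx=P(x)$. Consequently $P$, $V$ and $P-V$ are $1$-Lipschitz, and
\begin{equation}\label{eq:key}
\|P(y)-Vy\|\le\|y-x\|,\qquad y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Given $y,z\in\R^n$, put $d=y-z$ and $p=P(y)-P(z)$. By \eqref{eq:vi}, we have $\langle P(y)-y,p\rangle\le0$ and $\langle z-P(z),p\rangle\le0$. Adding these gives $\langle p-d,p\rangle\le0$, so
\[
\|p-\tfrac12d\|^2=\langle p-d,p\rangle+\tfrac14\|d\|^2\le\tfrac14\|d\|^2.
\]
Thus $P-\frac12I$ is $\frac12$-Lipschitz. Also $P(tz)=tP(z)$ for $t>0$, because $t\K=\K$. If $P$ is differentiable at $z$, then bounding difference quotients and differentiating at $t=1$ give, respectively,
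\[
\|P'(z)-\tfrac12I\|\le\tfrac12,\qquad P'(z)z=P(z).
\]
Taking limits as $z\to x$ and then convex combinations, we get $\|V-\frac12I\|\le\frac12$ and $Vx=P(x)$. Finally, each of $P$, $V$ and $P-V=(P-\frac12I)-(V-\frac12I)$ is a sum of two $\frac12$-Lipschitz mappings. Since $P-V$ vanishes at $x$, inequality \eqref{eq:key} follows.
\end{proof}

\section{The semi-smooth Newton method}\label{sec:newton}

A step of the semi-smooth Newton method \cite{QS} for \eqref{eq:main} picks $V_k\in\partial P(x^k)$ and solves
\[
P(x^k)+Tx^k-b+(V_k+T)(x^{k+1}-x^k)=0.
\]
As $V_kx^k=P(x^k)$, this is the iteration
\begin{equation}\label{eq:newton}
(V_k+T)x^{k+1}=b,\qquad V_k\in\partial P(x^k),\qquad k=0,1,\ldots.
\end{equation}
We call it {\it well-defined} if each linear system has exactly one solution, for every $x^0\in\R^n$ and all choices of the $V_k$. Theorems 2 and 3 of \cite{BFNP} are the cases of the next two theorems in which $\K$ is the cone \eqref{eq:soc} and $V_k\in\partial_BP(x^k)$.

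\begin{theorem}\label{th:main}
Suppose that $\tau:=\|T^{-1}\|<1$. Then \eqref{eq:main} has exactly one solution $x^*$, the iteration \eqref{eq:newton} is well-defined, and
\begin{equation}\label{eq:rate}
\|x^{k+1}-x^*\|\le\frac{\tau}{1-\tau}\,\|x^k-x^*\|,\qquad k=0,1,\ldots.
\end{equation}
In particular, if $\tau<1/2$, then $x^k\to x^*$ Q-linearly from every starting point.
\end{theorem}

\begin{proof}
Let $G$ be either $P$ or $V_k$. The solutions of $G(x)+Tx=b$ are the fixed points of $x\mapsto T^{-1}(b-G(x))$, which is $\tau$-Lipschitz by Lemma~\ref{l:key}. By Theorem~\ref{th:cmp}, both $x^*$ and $x^{k+1}$ exist and are unique.

Since $b=P(x^*)+Tx^*$, equation \eqref{eq:newton} gives
\begin{equation}\label{eq:err}
(V_k+T)(x^{k+1}-x^*)=P(x^*)-V_kx^*.
\end{equation}
The left side has norm at least $(\tau^{-1}-1)\|x^{k+1}-x^*\|$, because $\|Tu\|\ge\tau^{-1}\|u\|$ and $\|V_ku\|\le\|u\|$ for all $u$. The right side has norm at most $\|x^k-x^*\|$, by \eqref{eq:key}. This is \eqref{eq:rate}.
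\end{proof}

The positive definite case follows by moving $\frac12I$ from $P$ to $T$.

\begin{theorem}\label{th:pd}
Suppose that $T$ is symmetric and positive definite, and put $\tau:=\|T^{-1}\|$. Then \eqref{eq:main} has exactly one solution $x^*$, the iteration \eqref{eq:newton} is well-defined, and
\[
\|x^{k+1}-x^*\|\le\tau\,\|x^k-x^*\|,\qquad k=0,1,\ldots.
\]
In particular, if $\tau<1$, then $x^k\to x^*$ Q-linearly from every starting point.
\end{theorem}

\begin{proof}
The least eigenvalue of $T$ is $\mu=1/\tau$, so $S=T+\frac12I$ satisfies
\begin{equation}\label{eq:mu}
\|Su\|\ge(\mu+\tfrac12)\|u\|,\qquad u\in\R^n.
\end{equation}
For $G=P$ or $G=V_k$, the solutions of $G(x)+Tx=b$ are the fixed points of $x\mapsto S^{-1}(b-G(x)+\frac12x)$. This mapping is $\frac1{2\mu+1}$-Lipschitz by Lemma~\ref{l:key}, so $x^*$ and $x^{k+1}$ exist and are unique. Since $V_k+T=S+(V_k-\frac12I)$, the left side of \eqref{eq:err} has norm at least $\mu\|x^{k+1}-x^*\|$, and \eqref{eq:key} again bounds the right side by $\|x^k-x^*\|$.
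\end{proof}

\begin{remark}
The last proof gives the factor $1/\mu$ for any matrix $T$, symmetric or not, that satisfies \eqref{eq:mu} with $\mu>0$. This includes Theorem~\ref{th:main}, where one can take $\mu=\tau^{-1}-1$.
\end{remark}

Both factors are attained, so the simpler estimates lose nothing.

\begin{example}\label{ex:sharp}
Let $\K$ be the cone \eqref{eq:soc}, $e=(1,0,\ldots,0)$ and $0<\tau<1$. For $t>0$, the mapping $P$ is the identity near $te$ and zero near $-te$. Hence $I$ and $0$ belong to $\partial_BP(0)$. Start from $x^0=0$.

If $T=-\tau^{-1}I$, $b=\tau^{-1}e$ and $V_0=I$, then $x^*=-e$ and $x^1=-e/(1-\tau)$, so the norm of the error is multiplied by $\tau/(1-\tau)$. If $T=\tau^{-1}I$, $b=(1+\tau^{-1})e$ and $V_0=0$, then $x^*=e$ and $x^1=(1+\tau)e$, so it is multiplied by $\tau$.
\end{example}

\section{Application to the linear second order cone complementarity problem}\label{sec:lcp}

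Now let $\K$ be the cone \eqref{eq:soc}, which is self-dual. Given $M\in\R^{n\times n}$ and $q\in\R^n$, we seek $z$ with
\begin{equation}\label{eq:lcp}
z\in\K,\qquad Mz+q\in\K,\qquad\langle Mz+q,z\rangle=0.
\end{equation}
Following \cite{BFNP}, consider the equation
\begin{equation}\label{eq:M}
(M-I)P(x)+x=-q.
\end{equation}
If $x$ solves \eqref{eq:M}, then $z=P(x)$ solves \eqref{eq:lcp}. Indeed, $Mz+q=z-x$. Applying \eqref{eq:vi} at $x$ with $w\in z+\K$ shows that this vector lies in the dual cone, and the choices $w=0$ and $w=2z$ show that it is orthogonal to $z$. The Newton iteration for \eqref{eq:M} is
\begin{equation}\label{eq:newtonM}
[(M-I)V_k+I]x^{k+1}=-q,\qquad V_k\in\partial P(x^k),\qquad k=0,1,\ldots.
\end{equation}

Subtracting $\frac12I$ from $P$ now produces the Cayley transform of $M$, as in van Bokhoven's modulus method for the orthant, see \cite{GBRS,BFN}. The factor in the next theorem is the one known for absolute value equations \cite{GBRS,BFP}.

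\begin{theorem}\label{th:M}
Suppose that $M+I$ is nonsingular and that $C=(M+I)^{-1}(M-I)$ has norm $c<1$. Then \eqref{eq:M} has exactly one solution $x^*$, the iteration \eqref{eq:newtonM} is well-defined, and
\[
\|x^{k+1}-x^*\|\le\rho\,\|x^k-x^*\|,\qquad \rho:=\frac{2c}{1-c},\qquad k=0,1,\ldots.
\]
\end{theorem}

\begin{proof}
For $G=P$ or $G=V_k$, multiplication by $2(M+I)^{-1}$ turns $(M-I)G(x)+x=-q$ into
\[
x+C(2G(x)-x)=-2(M+I)^{-1}q.
\]
Since $C(2G-I)$ is $c$-Lipschitz by Lemma~\ref{l:key}, Theorem~\ref{th:cmp} gives a unique solution in both cases. Subtracting the equation for $x^*$ from that for $x^{k+1}$, we obtain
\[
[I+C(2V_k-I)](x^{k+1}-x^*)=2C\,[P(x^*)-V_kx^*].
\]
Hence $(1-c)\|x^{k+1}-x^*\|\le2c\|x^k-x^*\|$ by \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{c:M}
Theorem~\ref{th:M} applies in each of the following cases.

\noindent{\bf (a)} If $\delta:=\|M-I\|<1$, then $\rho\le\delta/(1-\delta)$.

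\noindent{\bf (b)} If $M$ is symmetric and positive definite, then $\rho=\max\{\|M\|,\|M^{-1}\|\}-1$.
\end{corollary}

\begin{proof}
In case (a), $\|(M+I)u\|\ge(2-\delta)\|u\|$ for all $u$, so $c\le\delta/(2-\delta)<1$. In case (b), $c$ is the largest of the numbers $|\lambda-1|/(\lambda+1)$ over the eigenvalues $\lambda$ of $M$. This expression is invariant under $\lambda\mapsto1/\lambda$ and increasing for $\lambda\ge1$. Hence $c=(s-1)/(s+1)<1$ with $s=\max\{\|M\|,\|M^{-1}\|\}$. Substitution in $\rho=2c/(1-c)$ gives both claims.
\end{proof}

Part (a) gives the estimate of \cite[Theorem 4]{BFNP}. Part (b) gives that of \cite[Theorem 5]{BFNP}, since $\rho=\|M-I\|$ when $M-I$ is also positive definite.

\begin{remark}
Let $M$ be symmetric and positive definite. Replacing $(M,q)$ by $(\beta M,\beta q)$ with $\beta>0$ does not change \eqref{eq:lcp}. By Corollary~\ref{c:M}(b), the scaled iteration converges Q-linearly from every starting point whenever
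\[
\tfrac12\|M^{-1}\|<\beta<2/\|M\|.
\]
Such a $\beta$ exists if $\|M\|\|M^{-1}\|<4$, whereas \cite[Theorem 6]{BFNP} requires $\|M\|\|M^{-1}\|<3$.
\end{remark}

\begin{remark}
In the setting of Example~\ref{ex:sharp}, take $M=mI$ with $0<m<1$, $q=e$, $x^0=0$ and $V_0=I$. Then $x^*=-e$ and $x^1=-e/m$, so the factor $\rho=1/m-1$ is attained. Thus the smaller factor $\|M-I\|$, stated in Theorem 4.3 of the January 2024 version of \cite{ABH}, needs a further hypothesis, such as the positive definiteness of $M-I$ assumed in \cite{BFNP}.
\end{remark}

\section{Final remarks}\label{sec:final}

The proofs of Theorems~\ref{th:main}--\ref{th:M} use two properties of $P$: it is positively homogeneous, and $2P-I$ is $1$-Lipschitz. The theorems therefore hold for every mapping with these properties, even if its Jacobians are not symmetric. The argument does not decide the conjecture of \cite{BFNP} that, for the second order cone, the iteration \eqref{eq:newton} converges for every symmetric positive definite $T$.

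\begin{thebibliography}{99}

\bibitem{ABH}
N.~F. Armijo, Y.~Bello-Cruz, and G.~Haeser.
\newblock A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem.
\newblock arXiv:2401.04657, 2024.

\bibitem{ABH2}
N.~F. Armijo, Y.~Bello-Cruz, and G.~Haeser.
\newblock A semi-smooth Newton method for the nonlinear conic problem with generalized simplicial cones.
\newblock arXiv:2604.18858, 2026.

\bibitem{BBFN}
J.~G. Barrios, J.~Y. Bello~Cruz, O.~P. Ferreira, and S.~Z. N\'emeth.
\newblock A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming.
\newblock {\em J. Comput. Appl. Math.}, 301:91--100, 2016.

\bibitem{BFN}
J.~G. Barrios, O.~P. Ferreira, and S.~Z. N\'emeth.
\newblock Projection onto simplicial cones by Picard's method.
\newblock {\em Linear Algebra Appl.}, 480:27--43, 2015.

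\bibitem{BaCo}
H.~H. Bauschke and P.~L. Combettes.
\newblock {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, New York, 2011.

\bibitem{BFNP}
J.~Y. Bello~Cruz, O.~P. Ferreira, S.~Z. N\'emeth, and L.~F. Prudente.
\newblock A semi-smooth Newton method for projection equations and linear complementarity problems with respect to the second order cone.
\newblock {\em Linear Algebra Appl.}, 513:160--181, 2017. Results are numbered as in arXiv:1605.09463.

\bibitem{BFP}
J.~Y. Bello~Cruz, O.~P. Ferreira, and L.~F. Prudente.
\newblock On the global convergence of the inexact semi-smooth Newton method for absolute value equation.
\newblock {\em Comput. Optim. Appl.}, 65(1):93--108, 2016. Formulas are numbered as in arXiv:1508.01581.

\bibitem{BC}
L.~Brugnano and V.~Casulli.
\newblock Iterative solution of piecewise linear systems.
\newblock {\em SIAM J. Sci. Comput.}, 30(1):463--472, 2008.

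\bibitem{Clarke}
F.~H. Clarke.
\newblock {\em Optimization and Nonsmooth Analysis}.
\newblock SIAM, Philadelphia, second edition, 1990.

\bibitem{GBRS}
A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel.
\newblock Solving piecewise linear systems in abs-normal form.
\newblock {\em Linear Algebra Appl.}, 471:500--530, 2015.

\bibitem{HHZ}
S.-L. Hu, Z.-H. Huang, and Q.~Zhang.
\newblock A generalized Newton method for absolute value equations associated with second order cones.
\newblock {\em J. Comput. Appl. Math.}, 235(5):1490--1501, 2011.

\bibitem{KFF}
C.~Kanzow, I.~Ferenczi, and M.~Fukushima.
\newblock On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity.
\newblock {\em SIAM J. Optim.}, 20(1):297--320, 2009.

\bibitem{Man}
O.~L. Mangasarian.
\newblock A generalized Newton method for absolute value equations.
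\newblock {\em Optim. Lett.}, 3(1):101--108, 2009.

\bibitem{Ortega}
J.~M. Ortega.
\newblock {\em Numerical Analysis: A Second Course}.
\newblock SIAM, Philadelphia, second edition, 1990.

\bibitem{QS}
L.~Qi and J.~Sun.
\newblock A nonsmooth version of Newton's method.
\newblock {\em Math. Programming}, 58(3):353--367, 1993.

\end{thebibliography}

\end{document}
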